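# Rigidity in $SE(2)$ using only Narrow Field-of-View Bearing Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how narrow the bearing sensors of a planar robot team can be if its relative poses are to be determined up to scale. There are $n$ static robots, no three of them collinear. Each carries one body-fixed sensor of unlimited range, and the attitudes may be chosen as a function of the positions. The answer is governed by the number of robots on a common circle. If no circle contains more than $k$ robots and $n\ge(k+100k^{2/3})M$ for a positive integer $M$, then sensors of aperture $\pi/M$ can be aimed so that the $SE(2)$ framework is both infinitesimally and globally rigid. For $M\ge3$, this can be impossible when $n=(k-1)(M-2)+1$. The worst-case aperture is therefore of order $k/n$, and it is asymptotic to $\pi k/n$ as $k\to\infty$ with $k/n\to0$. Without a bound on $k$, it tends to $\pi/2$ as $n\to\infty$. The same limit holds for generic positions if only mutual measurements may be used.

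## I. Introduction

A team of robots without a common reference frame can estimate its shape from the bearings that its members measure to one another. The sensor is usually a camera fixed to the body of the robot. It then reports directions in the local frame, and only for those robots that lie in a cone about the heading.

Zelazo, Franchi and Robuffo Giordano [1] developed rigidity theory in $SE(2)$ for this setting. They use directed sensing graphs because, with a limited field of view, the attitude of a robot affects whom it sees. Their analysis then takes the graph as given. A design question remains. Given the positions, how wide must the sensors be for *some* choice of attitudes to produce a rigid framework?

The familiar way to obtain rigidity is to have robots look at each other, since a mutual pair of bearings reveals a relative attitude. We show that mutual measurements alone can require an aperture near $90^\circ$, however large the team. With one-way measurements, and no three robots collinear or four concyclic, the required aperture is at most a constant divided by the size of the team.

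### Related Work and Contribution

The theory of [1] has been extended to other state spaces in [2]. Controllers that preserve rigidity under field-of-view constraints appear in [3] and, for angle rigidity, in [4]. They start from a framework that is already rigid. We are not aware of a published bound on the aperture for which such a framework exists.

The closest results concern directional antennas. Carmi, Katz, Lotker and Rosén [5] showed that aperture $\pi/3$ is always sufficient, and sometimes necessary, to make the graph of mutually visible pairs connected; see also [6]. Aschner, Katz and Morgenstern [7] showed that four antennas of aperture $\pi/2$ can be connected in this sense while covering the plane. Connectivity, however, does not determine positions.

The main contribution of this work is to determine the worst-case aperture for rigidity when no three robots are collinear and at most $k$ are concyclic. We find it up to a constant factor for all $3\le k\le n$, and with the sharp constant $\pi$ when $k\to\infty$ and $k/n\to0$. No further genericity is assumed. We also obtain the two thresholds of $\pi/2$ stated in the abstract. These are existence results for a given formation, with exact and labeled bearings.

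Three ingredients are borrowed. Resection and its failure on the "danger circle" are classical in surveying. The role of conics in bipartite frameworks is due to Bolker and Roth [8]. Repeated halving of point sets is familiar from the same-type lemma of Bárány and Valtr [9]. We prove the versions needed here.

Rigidity in $SE(2)$ is reviewed in §II, and the main theorem is proved in §III. Generic positions, wide sensors and mutual measurements are treated in §IV. The examples in §V supply the lower bounds, and §VI concludes.

### Preliminaries and Notations

We identify $\mathbb R^2$ with $\mathbb C$ and write $[x,y]=\operatorname{Im}(\bar xy)$. The set of robots is $\mathcal V$, with $n=|\mathcal V|\ge3$. Robot $v$ has position $p_v\in\mathbb C$ and attitude $\psi_v\in\mathcal S^1$. **Throughout, the positions are distinct and no three are collinear**, so no robot hides another.

A set of robots is *concyclic* if it lies on a circle. The integer $k\ge3$ denotes an upper bound on the size of a concyclic set. Cones are closed unless stated otherwise, and an aperture is the full angle of a cone. In a directed graph $\mathcal G=(\mathcal V,\mathcal E)$, we say that $v$ *sees* $u$ if $(v,u)\in\mathcal E$. The pair is *mutual* if each sees the other.

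## II. Rigidity Theory in $SE(2)$

This section recalls two notions from [1] and gives one test that implies both. In a framework $(\mathcal G,p,\psi)$, the edge $(v,u)$ carries the bearing
$$\beta_{vu}=\arg(p_u-p_v)-\psi_v .$$

**Definition II.1 (Rigidity in $SE(2)$).** The framework is *globally rigid* if every framework with the same bearings on $\mathcal E$ has the same bearings on all ordered pairs. It is *infinitesimally rigid* if the Jacobian of the bearings on $\mathcal E$ has the same kernel as the Jacobian for the complete graph.

By [1], infinitesimal rigidity is equivalent to this Jacobian having rank $3n-4$. Its kernel then consists of translations, dilations and coordinated rotations. Both properties are preserved when edges are added.

For a map $q:\mathcal V\to\mathbb C$, define the *slopes*
$$s_{uv}=s_{vu}=\frac{q_u-q_v}{p_u-p_v}.$$

**Definition II.2 (Admissible Maps).** The map $q$ is *admissible* if there are real affine lines $\ell_v\subset\mathbb C$ such that $s_{uv}\in\ell_v$ whenever $v$ sees $u$, and $\ell_u=\ell_v$ for every mutual pair. It is *trivial* if $q=ap+b$ for some $a,b\in\mathbb C$. The graph $\mathcal G$ is *determining* at $p$ if every robot sees another and every admissible map is trivial.

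Replacing $q$ by $cq+ap+b$, with $c\neq0$, preserves both admissibility and triviality. We call such a replacement a *normalization*.

**Proposition II.3.** *If $\mathcal G$ is determining at $p$, then $(\mathcal G,p,\psi)$ is infinitesimally and globally rigid.*

*Proof.* An infinitesimal motion with velocities $q_v$ and angular velocities $\omega_v$ satisfies $\operatorname{Im}s_{uv}=\omega_v$ on each edge $(v,u)$. Thus $q$ is admissible, with horizontal lines $\ell_v$. Hence $q=ap+b$ and $\omega_v=\operatorname{Im}a$ for all $v$, so the kernel has dimension four.

A framework $(\mathcal G,q,\phi)$ with the same bearings satisfies $\arg s_{uv}=\phi_v-\psi_v$ on each edge $(v,u)$. Thus $q$ is admissible, with $\ell_v=e^{i(\phi_v-\psi_v)}\mathbb R$. Hence $q=ap+b$ with $a\ne0$, and $\phi_v=\psi_v+\arg a$ for all $v$. All bearings therefore agree. ∎

The two basic operations of surveying take the following form.

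**Proposition II.4.** *Let $q$ be admissible. Then $q_v=0$ in each of the following cases.*

1. *(Resection.) Robot $v$ sees a set $T$ on which $q=0$, and $T\cup\{v\}$ is not concyclic.*
2. *(Intersection.) There are two other robots $u,u'$ with $q_u=q_{u'}=0$ such that $s_{uv}$ and $s_{u'v}$ lie on one line through $0$.*

*Proof.* Suppose $q_v\neq0$. In the first case, $|T|\ge3$ and the points $1/(p_u-p_v)$, $u\in T$, are collinear. By inversion, $T\cup\{v\}$ lies on a circle or a line, and both are excluded. In the second case, $(p_u-p_v)/(p_{u'}-p_v)$ is real, so $u,u',v$ are collinear. ∎

## III. Rigidity with a Limited Field of View

We now let the attitudes generate the graph.

**Definition III.1 (Sensing Graph and Critical Aperture).** The graph $\mathcal G_\alpha(p,\psi)$ contains $(v,u)$ when $p_u$ lies in the cone of angle $\alpha$ with apex $p_v$ and axis $\psi_v$. The aperture $\alpha$ *suffices* for $p$ if there is a $\psi$ for which $(\mathcal G_\alpha(p,\psi),p,\psi)$ is infinitesimally and globally rigid. The infimum of such $\alpha$ is denoted $\alpha^*(p)$. Its supremum over configurations of $n$ robots with at most $k$ concyclic is denoted $\alpha^*(n,k)$.

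Aperture $\pi$ always suffices. Let two vertices of the convex hull see everyone, and let every other robot see one of them. These two share a line $\ell$. After normalizing $q$ to vanish at both, we have $0\in\ell$, and intersection gives $q=0$.

The main result is the following.

**Theorem III.2.** *Suppose that no three robots are collinear and at most $k$ are concyclic. If $M$ is a positive integer and*
$$n\ge(k+100k^{2/3})M,$$
*then there are attitudes for which $\mathcal G_{\pi/M}(p,\psi)$ is determining. In particular, aperture $\pi/M$ suffices.*

The proof starts from two small groups that face each other and reaches most of the team by successive resections. Each remaining robot is then resected or is located by a helper. We first establish the tools for these steps, assuming from now on that $M\ge2$.

A *block of width $\tau\le\pi$* is a pair $(A,B)$ of disjoint sets of robots, its *sides*, such that all vectors $p_b-p_a$, with $a\in A$ and $b\in B$, lie in one cone of angle $\tau$. From each robot of a block, the other side lies within an angle $\tau$.

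**Proposition III.3.** *A block $(A,B)$ of width $\tau$ contains a block $(A',B')$ of width $\tau/2$ with $A'\subseteq A$, $B'\subseteq B$, $|A'|\ge|A|/2$ and $|B'|\ge|B|/2$.*

*Proof.* Let $d$ point along the axis of the cone, let $g(v)=[d,p_v]$, and let $\mu$ be a median of $g$ on $A$. After possibly changing the signs of $g$ and $\mu$, at least half of $B$ satisfies $g\ge\mu$. Take these robots as $B'$, and take $A'=\{a\in A:g(a)\le\mu\}$. All the differences then lie on one side of the axis. ∎

Let $N$ be the least power of two with $N\ge M$, so that $N\le2M-2$. Put $\gamma=\pi/N\le\pi/M$. Split the team by a line into *halves* $\mathcal A$ and $\mathcal B$, each with at least $\lfloor n/2\rfloor$ robots. They form a block of width $\pi$. Repeated halving gives nested blocks $(A_w,B_w)$ of width $w\gamma$, for $w=N,N/2,\dots,1$. For $n>M$, they satisfy
$$|A_w|,\ |B_w|\ \ge\ \frac{w\lfloor n/2\rfloor}{N}\ >\ \frac{wn}{4M}.\tag{1}$$

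Two groups that face each other need not form a rigid framework. The next proposition, a version of the theorem of Bolker and Roth [8], describes the exception.

**Proposition III.4.** *Let $A$ and $B$ be disjoint sets of at least three robots each. Suppose that every robot of $B$ sees all of $A$, and some robot of $A$ sees all of $B$. Let $q$ be admissible and not trivial on $A\cup B$. Then $A\cup B$ lies on a nondegenerate conic $Q$. After a normalization, there are real-affine maps $F_A,F_B$ of the plane such that $q=F_A(p)$ on $A$, $q=F_B(p)$ on $B$, and*
$$[y-x,\ F_B(y)-F_A(x)]=0\qquad\text{for all }x,y\in Q.\tag{2}$$
*If $Q$ is not a circle, then each of $F_A,F_B$ has the form $z\mapsto az+\nu\bar z+b$ with $\nu\ne0$.*

*Proof.* The lines $\ell_b$, $b\in B$, coincide, and we normalize this line to be $\mathbb R$. Then
$$[p_b-p_a,\ q_b-q_a]=0\qquad(a\in A,\ b\in B).$$
Let real numbers $c_a$ satisfy $\sum c_a=0$ and $\sum c_ap_a=0$. Summing the equations with these weights gives
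$$\Big[p_b,\sum c_aq_a\Big]=\sum c_a[p_a,q_a].$$
This holds at three noncollinear points $p_b$, so $\sum c_aq_a=0$. Hence $q$ agrees on $A$ with a real-affine map $F_A$. The map $F_B$ is obtained in the same way.

Let $H(x,y)$ be the left side of (2). The expression
$$H(x,y)-H(x',y)-H(x,y')+H(x',y')$$
is a bilinear form in $(x-x',y-y')$. It vanishes for $x,x'\in p(A)$ and $y,y'\in p(B)$, and hence identically. Since also $H(x,x)=0$, we have $H(x,y)=f(x)-f(y)$ for a real polynomial $f$ of degree at most two. This polynomial is constant on $A\cup B$, and we take that value to be zero. Its quadratic part is
$$[x,F_A^0x]=-[x,F_B^0x],$$
where $F_A^0,F_B^0$ are the linear parts of the two maps.

If $f\equiv0$, then $F_A^0$ is a real multiple of the identity. The equation $H\equiv0$ becomes $[y-x,F_B(y)-F_A(y)]\equiv0$, so $F_B=F_A$. This makes $q$ trivial on $A\cup B$, contrary to assumption.

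Thus $f\not\equiv0$. Its zero set $Q$ contains six points with no three collinear, so $Q$ is a nondegenerate conic, and (2) holds. Finally, if either linear part is complex-linear, then the quadratic part of $f$ is a multiple of $|x|^2$, and $Q$ is a circle. ∎

Such a deformation spreads in a forced way, and it cannot survive once a robot looks at its own side.

**Proposition III.5.** *In the setting of Proposition III.4, suppose that $Q$ is not a circle. The following statements hold, also with $A$ and $B$ exchanged.*

1. *If $v$ sees five robots on $Q$ at which $q=F_B(p)$, then $p_v\in Q$ and $q_v=F_A(p_v)$.*
2. *No robot at which $q=F_A(p)$ sees three other such robots.*

*Proof.* For the first statement, write $F_B(z)=az+\nu\bar z+b$ and $\delta=F_B(p_v)-q_v$. For each of the five robots $u$, put $y=p_u-p_v$. Then
$$s_{uv}=a+\frac{\nu\bar y+\delta}{y}.$$
Write $\ell_v=\{s:\operatorname{Re}(\zeta(s-a))=c\}$ with $\zeta\neq0$. The five values of $y$ satisfy
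$$\operatorname{Re}(\zeta\nu\bar y^2+\zeta\delta\bar y)-c|y|^2=0.$$
The left side is a nonzero polynomial because $\zeta\nu\ne0$. Five points with no three collinear determine a conic, so it is a nonzero multiple of $f(p_v+y)$. It vanishes at $y=0$, and hence $p_v\in Q$.

Moreover, $\delta/\nu$ is the ratio of the coefficients of $\bar y$ and $\bar y^2$ in $f(p_v+y)$. So at most one value of $q_v$ makes the five slopes collinear. By (2), the value $F_A(p_v)$ does so.

For the second statement, write $F_A(z)=a'z+\nu'\bar z+b'$. The three slopes are of the form $a'+\nu'\bar y/y$. They lie on a circle and are distinct, since no three robots are collinear. They therefore cannot lie on a line. ∎

The next observation limits how often resection can fail.

**Proposition III.6.** *Let $x,x',x''$ be three robots, and let $Y$ be a set of other robots. Suppose that, for each of the three, $Y$ has a partition into at most $m$ classes such that every class with five or more members lies on a circle through that robot. Then the circle through $x,x',x''$ contains all but at most $8m^2$ robots of $Y$.*

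*Proof.* Discard $y\in Y$ if its $x$-class meets its $x'$-class in at most four robots. Do the same with $x''$ in place of $x'$. At most $8m^2$ robots are discarded. For any remaining $y$, its three classes lie on circles, and the first circle shares five points with each of the others. The three circles coincide, and they contain $x,x',x''$ and $y$. ∎

We can now order most of the team for resection. Put $t=k^{1/3}$, so that $t>4/3$ and $t^2>2$.

**Proposition III.7.** *Under the hypotheses of Theorem III.2, with $M\ge2$, there is a list $L$ of distinct robots with the following properties.*

1. *It begins with a block $(S_A,S_B)$ of width $\gamma$, called the seed, with $S_A\subseteq\mathcal A$ and $S_B\subseteq\mathcal B$. Each side has between $3$ and $18t^2$ robots, and the seed is not concyclic.*
2. *At each later robot $v$, some cone of angle $\gamma$ contains a set $T_v$ of at least five earlier robots, all from the half not containing $v$, such that $T_v\cup\{v\}$ is not concyclic.*
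3. *The set $U$ of unlisted robots satisfies $|U|<32t^2M$.*

*Proof.* By (1), each side of $(A_w,B_w)$ has more than $25t^2w$ robots. Let $m$ be the largest power of two not exceeding $\min\{t,N\}$, and put $h=16m^2+3\le18t^2$. We claim that
$$|A_m|,\ |B_m|\ge k+mh.\tag{3}$$
If $m<N$, then $2m>t$. Thus $k<2mt^2$ and $k+mh<20mt^2$. If $m=N$, then each side has at least $(n-1)/2\ge k+49t^2M$ robots, while $mh\le36t^2M$. This proves (3).

*The seed.* By (3) and halving, $A_1$ and $B_1$ each have at least $h$ robots. If their union is not concyclic, choose $h$ robots from each so that the choice includes four that are not concyclic.

Otherwise their union lies on a circle $\Gamma$. The block $(A_m\setminus\Gamma,B_1)$ has width $m\gamma$ and sides of sizes at least $mh$ and $h$. Halve it down to width $\gamma$. Keep $h$ robots of the first side and three of the second, which is possible since $h/m\ge3$. These three lie on $\Gamma$ and the others do not. In both cases, property 1 holds with $S_A\subseteq A_m$ and $|S_A|=h$.

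*The list.* Append robots satisfying property 2 for as long as possible. Consider a block $(X,Y)$ of width $m\gamma$, with $X\subseteq U$ and $Y\subseteq L$ in opposite halves. From each $x\in X$, the set $Y$ is covered by $m$ cones of angle $\gamma$. Since $x$ cannot be appended, Proposition III.6 gives:
$$\text{every circle through three robots of }X\text{ misses at most }8m^2\text{ robots of }Y.\tag{4}$$
If $|X|\ge3$ and $|Y|\ge h$, any two such circles share three robots and so coincide. In that case,
$$|X|+|Y|\le k+8m^2.\tag{5}$$

*The block $(A_m,B_m)$.* We have $|A_m\cap L|\ge h$. Thus either $|B_m\cap U|\le2$, or (5) holds for $(B_m\cap U,A_m\cap L)$. In both cases $|B_m\cap U|\le k$, so $|B_m\cap L|\ge h$ by (3). The same alternative therefore holds with $A$ and $B$ exchanged.

If both sides had three unlisted robots, adding the two instances of (5) would contradict (3). So one side has at most two. That side has more than $k+8m^2$ listed robots, and (5) shows that the other side also has at most two unlisted robots. If $m=N$, this proves property 3.

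*The larger blocks.* Suppose $m<N$. Then
$$k+8m^2<2mt^2+6mt^2=8t^2m.$$
We show that, for $w=m,2m,\dots,N$, each side of $(A_w,B_w)$ has fewer than $8t^2w$ unlisted robots. The case $w=m$ is done.

Assume the claim for some $w<N$. Then $|B_w\cap L|\ge16t^2w$. If $|A_{2w}\cap U|\ge16t^2w$, halve the block $(A_{2w}\cap U,B_w\cap L)$ down to width $m\gamma$. Both sides retain at least $8t^2m>k+8m^2$ robots. By (4), some circle then contains more than $k$ robots, a contradiction. The argument for $B_{2w}$ is the same.

Taking $w=N$ gives $|U|<16t^2N<32t^2M$. ∎

It remains to aim the sensors.

*Proof of Theorem III.2.* The case $M=1$ was treated after Definition III.1. Let $M\ge2$, put $\alpha=\pi/M$, and take $L$ and $U$ from Proposition III.7.

*Aiming the listed robots.* Let $L_0$ be the shortest initial part of $L$ that contains the seed and has at least $8M+3$ robots. Then $|L_0|\le18t^2M$. One of the two halves contains at least $4M+2$ robots of $L_0$. Choose a seed robot $v^*$ in that half. Since $2M$ cones of angle $\alpha$ cover the plane, $v^*$ can be aimed at three other robots of $L_0$ in its own half.

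Aim every other seed robot at the opposite side of the seed. Aim each later listed robot $v$ at $T_v$. Some robots outside $L_0$ will be re-aimed below.

*Aiming the unlisted robots.* For $v\in U$, partition the directions at $v$ into $2M$ half-open cones of angle $\alpha$. If the listed robots in one of these cones are not concyclic with $v$, aim $v$ at that cone.

Otherwise call $v$ *stuck*. In each cone the listed robots then lie on a circle through $v$, so there are at most $k-1$ of them. Consider two opposite cones that together contain at least $k+2$ listed robots. Each contains at least three, so their two circles are uniquely determined. These circles are distinct and both pass through $v$. Hence at most one listed robot lies on both.

Exclude that robot and the first $k+1$ listed robots of the two cones. Call the others *candidates* for $v$. A candidate $u$ has at most $k-2$ predecessors in its own cone. It therefore has at least three in the opposite cone, and it does not lie on their circle.

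Summing over the $M$ pairs of opposite cones, the number of candidates outside $L_0$ is at least $|L|-(k+2)M-|L_0|$. This is at least $|U|$, because
$$n-2|U|-(k+2)M-|L_0|\ \ge\ (100-64-1-18)\,t^2M\ >\ 0.$$
We can therefore choose greedily, for each stuck robot $v$, a different candidate $u\notin L_0$ as its *helper*.

Let $p_v-K$ be the closure of the cone at $v$ that contains $u$. Aim $v$ at $p_v-K$, and re-aim $u$ at $p_u+K$. Since $p_v-p_u\in K$ and $K$ is a convex cone,
$$p_v+K\subseteq p_u+K.$$
Thus $u$ and $v$ are mutual, and $u$ sees all the robots in the opposite cone at $v$. In particular, **every listed robot after the seed still sees a set of its predecessors that is not concyclic with it.**

*Verification.* Every robot sees another. Let $q$ be admissible, and suppose that it is not trivial on the seed. Apply Proposition III.4, naming the sides so that $v^*$ is in the first. The conic $Q$ is not a circle, since the seed is not concyclic.

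No robot of $L_0$ was re-aimed. By induction along $L_0$, Proposition III.5(1) places all of $L_0$ on $Q$, with $q=F_A(p)$ in the half of $v^*$ and $q=F_B(p)$ in the other half. The three robots chosen for $v^*$ now contradict Proposition III.5(2).

We may thus normalize $q$ to vanish on the seed. Resection gives $q=0$ along the list, and then at each unlisted robot that is not stuck. Let $v$ be stuck, with helper $u$. Since $u$ sees a listed robot, $0\in\ell_u=\ell_v$. Since $v$ sees at least two listed robots, intersection gives $q_v=0$. The graph is determining, and Proposition II.3 completes the proof. ∎

In a connected team, unlimited range can be replaced by a range that does not depend on $n$.

**Corollary III.8.** *Suppose that at most $k$ robots are concyclic, and that the graph joining robots at distance at most $r$ is connected. Let $M$ be a positive integer and $n\ge n_0=\lceil(2k+100k^{2/3})M\rceil$. Then aperture $\pi/M$ suffices even if all edges longer than $n_0r$ are deleted.*

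*Proof.* Order the robots so that every initial part is connected. The first $n_0$ are within distance $n_0r$ of each other, and we aim them by Theorem III.2. Each later robot has $n_0\ge2kM$ predecessors within distance $n_0r$, so it can be aimed at $k$ of them. These $k+1$ robots are not concyclic, and resection applies. ∎

## IV. Generic Positions and Mutual Measurements

The constant $100$ has not been optimized, and it dominates when $k$ is small. For generic positions, the same blocks give a better bound directly.

**Theorem IV.1.** *Suppose that no three robots are collinear, no four are concyclic, and no six lie on a conic. If $M\ge2$ is an integer and $n\ge16M$, then aperture $\pi/M$ suffices. Each robot needs to use only three of its bearings.*

*Proof.* By (1), each side of $(A_w,B_w)$ has more than $4w$ robots. Choose three robots from each side of $(A_1,B_1)$, and aim every robot of this block at the opposite triple. By Proposition III.4, every admissible map is trivial on the six chosen robots. Resection extends this to $A_1\cup B_1$.

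From a robot of $A_{2w}\setminus A_w$, the set $B_w$ is covered by $2w$ cones of angle $\gamma$. One of them contains three robots of $B_w$, and we aim the robot there. Treat $B_{2w}\setminus B_w$ in the same way. By resection and induction on $w$, the graph is determining. ∎

This construction uses $3n$ bearings, four more than the rank condition of [1] requires. The poses can be recovered from one linear system for six robots, followed by $n-6$ three-point resections. No initial guess is needed, so the result can be used to initialize the locally convergent estimator of [1].

We next allow any number of concyclic robots, and we also consider discarding all one-way measurements. The construction uses four cones that cover the plane, as in [7].

**Theorem IV.2.** *Suppose that no three robots are collinear. If $M\ge2$ is an integer and $n\ge16M$, then aperture $\pi/2+\pi/(2M)$ suffices. If, in addition, no six robots lie on a conic, then it suffices using mutual pairs alone.*

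*Proof.* By (1), there is a block $(A,B)$ of width $\gamma$ with four robots on each side. Rotate the plane so that its cone is $K=\{|\arg z|\le\gamma/2\}$. Write $K=\{g_1\ge0,\ g_2\ge0\}$ with independent real linear forms $g_1,g_2$. Define a point $o$ by $g_j(o)=\max_{a\in A}g_j(p_a)$. Then $A$ lies in $o-K$ and $B$ lies in $o+K$.

Let $K_1=\{-\gamma/2\le\arg z\le\pi/2\}$, and let $K_2$ be its complex conjugate. Both contain $K$, and the four cones $\pm K_1,\pm K_2$ cover the plane. Give each of $K_1,K_2$ to two robots of $A$, and each of $-K_1,-K_2$ to two robots of $B$. All pairs between $A$ and $B$ are then mutual. We can also arrange that some $a\in A$ sees another $a'\in A$: choose them with $\operatorname{Re}(p_{a'}-p_a)\ge0$, and give $a$ a cone containing this difference.

Each of the eight robots has $o$ in its field of view. A robot with cone $C$ therefore sees all of $o+C$. Every remaining robot lies in some $o+C$, and we give it the cone $-C$. It is then mutual with both robots that have cone $C$.

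Let $q$ be admissible. The mutual pairs form a connected graph, so all the lines $\ell_v$ coincide. Normalize so that $q_a=q_{a'}=0$. The common line then contains $0$. Intersection gives $q=0$ on $B$, then on $A$, and then everywhere.

If no six robots lie on a conic, Proposition III.4 makes $q$ trivial on $A\cup B$ without the edge $(a,a')$. Only mutual pairs are then used. ∎

## V. Extremal Examples

The following four examples show how closely the preceding bounds can be approached. In each, the stated failure occurs for every choice of attitudes.

**Example V.1 (Circles through One Robot).** Let $M\ge3$ and $3\le n\le(k-1)(M-2)+1$. Take equally spaced points $c_0,\dots,c_{M-2}$ on a circle. For $j\ge1$, let $\Gamma_j$ be the circle with diameter $c_0c_j$. Put a robot $v$ at $c_0$. Divide the others into clusters of at most $k-1$, with cluster $j$ on a short arc of $\Gamma_j$ around $c_j$.

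Place the robots one at a time. On $\Gamma_j$, avoid the other circles $\Gamma_i$, all lines through two earlier robots, and all circles other than $\Gamma_j$ through three earlier robots. This excludes finitely many points. In the resulting configuration, no three robots are collinear and at most $k$ are concyclic.

From any $c_j$, the other points $c_i$ are separated by angles of at least $\pi/(M-1)$. Chords within cluster $j$ are nearly perpendicular to $c_0c_j$. Hence, for short enough arcs and aperture $\pi/M$, robot $v$ sees at most one cluster, and any robot that sees $v$ sees nobody else.

Slide $v$ along a circle $\Gamma_j$ containing all the robots it sees. By the inscribed angle theorem, its directions to these robots turn by equal amounts, which a rotation of $v$ cancels. Each robot that sees $v$ can also rotate to keep its single bearing. All other positions stay fixed. Thus the framework is neither infinitesimally nor globally rigid.

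**Corollary V.2.** *For $3\le k\le n$,*
$$\frac{\pi}{\big\lceil\frac{n-1}{k-1}\big\rceil+2}\ \le\ \alpha^*(n,k)\ \le\ \frac{\pi}{\max\big\{1,\ \big\lfloor\frac{n}{k+100k^{2/3}}\big\rfloor\big\}}.$$
*In particular, $\alpha^*(n,k)=\Theta(k/n)$ with absolute constants, and $\alpha^*(n,k)\sim\pi k/n$ as $k\to\infty$ with $k/n\to0$.*

*Proof.* The lower bound is Example V.1. The upper bound follows from Theorem III.2 and the fact that aperture $\pi$ always suffices. ∎

**Example V.3 (Nearly Regular Polygons).** Let $n\ge5$ and $\alpha<2\pi/n$. From a vertex of a regular $n$-gon, any three other vertices span an angle of at least $2\pi/n$. For all positions close enough to this polygon, each robot therefore sees at most two others. Then $|\mathcal E|\le2n<3n-4$, and infinitesimal rigidity is impossible. Under the position assumptions of Theorem IV.1, the worst-case aperture thus lies between $2\pi/n$ and $(16+o(1))\pi/n$.

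**Example V.4 (Two Opposite Arcs).** Let $n\ge4$ and $\alpha<\pi/2$. Place the robots on two short antipodal arcs of a circle, with at least two on each. From any robot, its own cluster lies in nearly tangent directions and the other cluster lies in a nearly normal direction. For short enough arcs, no sensor sees members of both clusters.

Rotate one cluster about the center and keep the other fixed. The directions from a robot to the members of either one cluster turn by equal amounts. Suitable changes of attitude therefore preserve all measured bearings, and the framework is flexible. With Theorem IV.2, this gives
$$\frac\pi2\ \le\ \alpha^*(n,n)\ \le\ \frac\pi2+O(1/n).$$

**Example V.5 (Mutual Pairs Only).** Let $\alpha<\pi/2$. Place $n-1$ robots so that all segments between them are nearly horizontal, and place one robot $v$ far above them. These conditions are open, so they hold for some generic configurations. A robot that sees $v$ sees nobody else.

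In the graph of mutual pairs, either $v$ is isolated, or it has a neighbor of degree one that can slide toward it. The framework on that graph is therefore flexible. With Theorem IV.2, the worst-case aperture for generic positions and mutual measurements tends to $\pi/2$ as $n\to\infty$.

## VI. Conclusion

This work determined how the field of view needed for rigidity in $SE(2)$ depends on the team. With no three robots collinear and at most $k$ concyclic, the worst-case aperture is of order $k/n$, and it is asymptotic to $\pi k/n$ when $k\to\infty$ and $k/n\to0$. One-way measurements are essential to this decay, since mutual measurements alone can require a right angle even at generic positions.

The best constant for generic positions is not determined here. It lies between $2\pi$ and $16\pi$. The results also concern exact measurements only, and it would be useful to know how much additional aperture is needed to guarantee a prescribed tolerance to noise.
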